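# How close to free fermions are non-crossing Brownian bridges above a concave wall?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At mid-time, non-crossing Brownian bridges above a semicircle are distributed exactly like noninteracting fermions in a trap, as shown by Gautié and Smith. We ask how accurate a fermionic description can be for other walls. Consider a fixed number $N\ge2$ of bridges above a concave wall $Wg(\tau)$ that is smooth, with $g''<0$, near the observation time. Suppose that Monge's invariant $((-g'')^{-2/3})'''$, which vanishes identically only for conics, is nonzero at that time. We prove that, as $W\to\infty$, the total variation distance to the nearest Hermitian determinantal process has exact order $W^{-4}$. The ground state of a suitably constructed trap attains this order. For $N\ge7$, the same invariant excludes an exact free-fermion description at every $W>0$. We also show that an analytic wall with $g''<0$ whose one-time law is a trapped ground state for infinitely many $N$ must be an arc of a conic.

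## I. Introduction

Conditioning Brownian paths on a rare event often turns a probabilistic question into a quantum mechanical one. Ferrari and Spohn [1] studied a Brownian bridge forced over a high semicircle or parabola, and sketched the extension to other walls. They showed that the limiting density of its distance from the wall is the squared ground state of a particle in a linear potential. The many-particle version of their process is a scaling limit of ordered walks under area tilts [2], and its top paths converge to the Airy line ensemble [3, 4]. A random walk above a general strongly concave floor is studied in [5].

Gautié and Smith [6], building on [7], solved the model of $N$ non-crossing bridges above a semicircle of height proportional to $W$. For all $N$ and $W$, the mid-time positions are those of $N$ fermions in the ground state of a harmonic trap with a hard wall. At large $W$ the trap becomes linear and the law becomes a squared determinant of Airy functions. They expect this limit for any concave wall, and observe that their exact method does not directly apply there.

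For another wall, one can try to improve on the Airy determinant by choosing a better trap. More generously, one can allow any Slater determinant, complex orbitals, or a positive temperature. In this work we find how far this can go. For a generic smooth wall, the $O(W^{-4/3})$ error of the Airy determinant can be lowered to order $W^{-4}$ and no further (Theorem 1). Among analytic walls, the exact ground-state formula of [6] has no counterpart outside the conics (Theorem 2). We know of no earlier lower bound of this kind for constrained bridges.

The one-time law is always determinantal, usually with a non-symmetric kernel. This alone proves nothing, because different kernels can define the same process [8]. We use instead Cayley's hyperdeterminant, which is known to constrain the principal minors of symmetric [9] and Hermitian [10] matrices, and turn it into a bound in total variation. On finite sets, other lower bounds for determinantal approximation have been derived from positive pair correlations [11]. Our change of variables is the classical time-dependent dilation, applied to boundary crossing in [12]. The construction of the trap uses the harmonic-mean rule of one-dimensional homogenization [13].

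Section II defines the problem and states the results. Section III derives an expansion of the law to all orders at large $W$. Section IV bounds its distance to fermionic laws, and Section V treats finite $W$. We conclude in Section VI.

## II. Presentation of the mapping and results

### A. Definition of the problem

Let $g$ be continuous and concave on $[0,T]$ with $g(0)=g(T)=0$, and fix an observation time $\tau_*\in(0,T)$. Except in Proposition 3(b), we assume that $g$ is $C^\infty$ near $\tau_*$ and that $g''(\tau_*)<0$. Let $N\ge2$, $W>0$ and $\mathcal C=\{0<x_1<\dots<x_N\}$.

As in [6], we regularize the endpoints. Take $N$ standard Brownian bridges on $[\tau_0,T-\tau_0]$ that begin and end at distances $\vec q\in\mathcal C$ above the wall $Wg$, with $q_N\le1$. Condition them to avoid the wall and each other. Let $R_W$ be any weak limit point, as $\tau_0\to0$ and $\vec q\to0$, of the law of their distances from the wall at time $\tau_*$. Our statements hold uniformly over these limit points.

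We compare $R_W$ with two classes of laws.

- A **trap law** has density $[\det\psi_i(x_j)]^2$ on $\mathcal C$. Here $\psi_1,\dots,\psi_N$ are the lowest eigenfunctions of $-\frac12\partial_x^2+V$ on an interval $(0,\Lambda)$, $\Lambda\le\infty$, with hard walls and with $V$ continuous inside.
- A **free-fermion law** is a determinantal point process with a locally trace-class Hermitian kernel $0\le K\le1$. This class contains the trap laws, the position laws of all Slater determinants, and those of grand-canonical thermal states.

Let $\delta_{\rm free}\le\delta_{\rm trap}$ be the infima of the total variation distance from $R_W$ over these classes. The competing law may depend on all the parameters.

### B. The mapping

In the frame of the wall, one particle obeys
$$\partial_\tau u=\tfrac12\partial_x^2u+Wg''(\tau)\,x\,u,\qquad u(0,\tau)=0. \tag{1}$$
Put $\epsilon=W^{-2/3}$ and $\lambda=(-2g'')^{-1/3}$. For any smooth $\ell(\tau)>0$, set
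$$x=\sqrt\epsilon\,\ell\,y,\qquad s=\int_{\tau_*}^{\tau}\frac{d\tau'}{2\epsilon\ell^2},\qquad u=\ell^{-1/2}e^{-\ell'x^2/(2\ell)}\,v(y,s). \tag{2}$$
Direct substitution gives, with $\partial=\partial_y$,
$$\partial_sv=\partial^2v-\left[(\ell/\lambda)^3y-\epsilon^2\ell^3\ell''y^2\right]v. \tag{3}$$
For the choice $\ell=\lambda$ this reads
$$\partial_sv=-\left[H+\epsilon^2\sigma(\epsilon s)\,y^2\right]v,\qquad H=-\partial^2+y. \tag{4}$$
Here $\sigma=-\lambda^3\lambda''$ is regarded as a function of $\theta=\int_{\tau_*}^\tau d\tau'/(2\lambda^2)$. Write its Taylor series as $\sum_i\sigma_i\theta^i$. Then
$$\sigma_1=-\lambda^4\,(\lambda^2)'''\big|_{\tau=\tau_*}.$$
The equation $(\lambda^2)'''=0$ is Monge's differential equation of the conics. So $\sigma$ is constant exactly when the wall is a conic arc.

Let $n$ be the smallest **odd** index with $\sigma_n\ne0$, and let $n=\infty$ if there is none. Generically $n=1$. Reversing time replaces $\epsilon$ by $-\epsilon$ in (4). The wave functions of the past and of the future then differ at order $\epsilon^3$, and their product differs from a square at order $\epsilon^6=W^{-4}$. The main task is to show that no other fermionic state fits better.

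### C. Results

**Theorem 1.** *Fix $N\ge2$, $g$ and $\tau_*$ as above, and let $W\to\infty$.*

*(a) One always has $\delta_{\rm trap}=O(W^{-4})$.*

*(b) If $n<\infty$, there are $c,C>0$, depending only on $N$ and $n$, such that for all large $W$*
$$c\,\sigma_n^2\,W^{-4(n+2)/3}\le\delta_{\rm free}\le C\,\sigma_n^2\,W^{-4(n+2)/3}.$$
*In particular, if $\sigma_1\neq0$, both distances have exact order $W^{-4}$.*

*(c) If $n=\infty$, then $\delta_{\rm free}$ decays faster than any power of $W$. If $\sigma_i=0$ for all $i\ge1$, so does $\delta_{\rm trap}$.*

Consequently, on an open interval where $g$ is smooth and $g''<0$, the error $o(W^{-4})$ is attainable at every time if and only if the wall is a conic arc there.

The second result needs no limit in $W$.

**Theorem 2.** *Let $g$ and $\tau_*$ be as above, and let $W>0$ be arbitrary.*

*(a) If $N\ge n+6$, then $R_W$ is not a free-fermion law. When $\sigma_1\ne0$, seven bridges suffice.*

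*(b) If $N\ge7$ and $R_W$ is a trap law, then $\sigma_1=\dots=\sigma_{N-6}=0$. Hence, if $g$ is analytic on $(0,T)$ and $R_W$ is a trap law for infinitely many $N$, the wall is a conic arc.*

For example, let $g(\tau)=\sin\tau$ on $[0,\pi]$. Then $(\lambda^2)'''$ vanishes only at $\pi/2$, where it has a simple zero. At every other time the optimal error has order $W^{-4}$. At mid-time the law is a squared Slater determinant by symmetry, but for $N\ge8$ it is not the ground state of any trap.

The argument has two further consequences. Recall that in a free-fermion law the numbers of particles in disjoint intervals are never positively correlated.

**Proposition 3.** *Fix $N\ge2$.*

*(a) If $\sigma_1\ne0$, then for all large $W$ there are two disjoint intervals whose particle numbers have strictly positive covariance under $R_W$.*

*(b) Suppose instead that $g$ is $C^1$ near $\tau_*$ and smooth up to $\tau_*$ from each side, with distinct negative one-sided second derivatives. Then $\liminf_{W\to\infty}\delta_{\rm free}>0$.*

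## III. Detailed derivation

### A. Mapping to a heat equation without boundary

By the Cameron–Martin formula, the distances from the wall are bridges in $\mathcal C$ weighted by $\exp(-W\sum_i\int x_i\,d\mu)$, where $\mu=-g''$ is a positive measure. Their density at time $t$ is proportional to $\Psi_t^-\Psi_t^+$, the product of the weights of the past and of the future. By the Karlin–McGregor formula, each factor is a Slater determinant. Near $\tau_*$, the orbitals of $\Psi^-$ solve (1) and those of $\Psi^+$ solve its time reversal. We treat $\Psi^-$, using smoothness only to the left of $\tau_*$. The treatment of $\Psi^+$ is symmetric.

The following classical fact removes the boundary of $\mathcal C$ [14]. Identify $\mathbb R^d$, $d=N(2N+1)$, with the real antisymmetric matrices $X$ of size $2N+1$. Write their eigenvalues as $0,\pm\mathrm i x_j(X)$ with $x(X)\in\overline{\mathcal C}$, so that $|x(X)|=|X|$. Let
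$$h(x)=\prod_ix_i\prod_{i<j}(x_j^2-x_i^2).$$
Under $X\mapsto x(X)$, Lebesgue measure becomes a multiple of $h^2dx$, and Brownian motion becomes the $h$-transform of Brownian motion killed on $\partial\mathcal C$.

Hence $F_t(X)=(\Psi_t^-/h)(x(X))$ solves
$$\partial_tF=\tfrac12\Delta F+Wg''(t)\,\mathsf V F,\qquad |X|\le\mathsf V(X):=\sum_jx_j(X)\le\sqrt N|X|,$$
and $\Psi^-\mapsto F$ preserves $L^2$ norms up to a constant. By the Feynman–Kac formula, the propagator $P_{t',t}$ has a continuous, strictly positive kernel. This kernel is bounded by the heat kernel and decreases when $-g''$ increases.

### B. Initial condition limit

**Lemma 4.** *There is a function $\eta(L)$, depending only on $N$ and $T$ and tending to $0$ as $L\to\infty$, such that for $t'<t\le\tau_*$ in the interval of smoothness,*
$$\big\|P_{t',t}(F_{t'}\mathbf 1_{|X|>L})\big\|\le\eta(L)\,\|F_t\|. \tag{5}$$

*Proof.* Restrict $\mu$ to $[\tau_0,t]$ and reflect it about $t$. This defines bridges above another concave wall on $[\tau_0,2t-\tau_0]$. In that model, the squared ratio of the two norms in (5) is the probability that $|x(t')|>L$ and $|x(2t-t')|>L$.

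Non-crossing bridges increase stochastically when the floor or the endpoints are raised [15, Lemmas 2.6 and 2.7]. Raise the wall to its tangent at $t'$, and raise the endpoints to heights $1,\dots,N$ above that tangent. We obtain bridges of duration at most $2T$ above a straight wall, conditioned on an event whose probability is bounded below in terms of $N$ and $T$. Their heights are uniformly tight. ∎

Fix $W$ and $t'<t<\tau_*$, and normalize $\|F_t\|=1$. By (5), $F_t$ is within $\eta(L)$ of $\int_{|X|\le L}F_{t'}(X)P_{t',t}(X,\cdot)\,dX$. The functions $P_{t',t}(X,\cdot)$ with $|X|\le L$ form a compact subset of $L^2$, and positivity of the kernel bounds $\int_{|X|\le L}F_{t'}$. So the $F_t$ are precompact in $L^2$ as the regularization varies.

Along a subsequence they converge at time $t$, and hence at later times. The limit is nonnegative, satisfies (5), and still comes from a Slater determinant, since these form a closed set. From now on $\Psi^\pm$ denote such limits at time $\tau_*$. We have
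$$R_W\propto\Psi^-\Psi^+,\qquad \Psi^\pm/h\ \text{ is continuous and positive on }\overline{\mathcal C}. \tag{6}$$
By parabolic regularity, the orbitals are smooth up to $x=0$.

### C. Large $W$ limit

Let $-\omega_1>-\omega_2>\dots$ be the zeros of $\mathrm{Ai}$. The functions $\phi_j(y)=\mathrm{Ai}(y-\omega_j)/\mathrm{Ai}'(-\omega_j)$ are the orthonormal Dirichlet eigenfunctions of $H$, and $\phi_j'(0)=1$. Let $G_j$ be the inverse of $H-\omega_j$ on $\phi_j^\perp$, extended by $G_j\phi_j=0$. Since $[\partial,H]=1$, every polynomial $Q$ satisfies
$$(H-\omega_j)Q(\partial)\phi_j=-Q'(\partial)\phi_j,\qquad y\,Q(\partial)\phi_j=\left[(\partial^2+\omega_j)Q(\partial)-Q'(\partial)\right]\phi_j. \tag{7}$$
Thus $G_j$ replaces $Q$ by a primitive of $-Q$, up to a linear term fixed by the boundary condition and a constant fixed by orthogonality. The functions $Q(\partial)\phi_j$ are entire and decay rapidly at $+\infty$. They form a space that is stable under $y$ and $G_j$.

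We seek a formal solution $e^{-\omega_js}\sum_i\epsilon^iv_{j,i}(y,s)$ of (4), with $v_{j,0}=\phi_j$. This requires
$$(\partial_s+H-\omega_j)\,v_{j,i}=-y^2\sum_{l=0}^{i-2}\sigma_ls^l\,v_{j,i-2-l}. \tag{8}$$
On $\phi_j^\perp$, invert the left side by $\sum_{m\ge0}(-\partial_s)^mG_j^{m+1}$. Along $\phi_j$, integrate from $s=0$. For $i\ge1$ this gives the unique solution that is polynomial in $s$, vanishes at $y=0$ and has $v_{j,i}(\cdot,0)\perp\phi_j$. Its degree in $s$ is at most $i$.

**Proposition 5.** *For any $M\ge1$, put $v_j^\mp(y)=\sum_{i<M}(\pm\epsilon)^iv_{j,i}(y,0)$. In the variable $y=x/(\sqrt\epsilon\,\lambda(\tau_*))$, the density of $R_W$ is within $O(\epsilon^M)$ in $L^1(\mathcal C)$ of the normalized, possibly signed, density*
$$\widetilde R\propto\det v_i^-(y_j)\,\det v_i^+(y_j).$$

*Proof.* Apply (2) with the constant $\ell=\lambda(\tau_*)$, and call the new variables $(z,r)$. The lifted equation becomes $\partial_rF=-\mathcal H_{\kappa(\epsilon r)}F$, where $\mathcal H_\kappa=-\Delta+\kappa\mathsf V$ and $\kappa(\cdot)$ is smooth with $\kappa(0)=1$. By scaling, the two lowest eigenvalues of $\mathcal H_\kappa$ are $\kappa^{2/3}E_1<\kappa^{2/3}E_2$, where $E_1=\omega_1+\dots+\omega_N$. Let $\Omega_\kappa>0$ be the normalized ground state. Fix $a<1<b$ sufficiently close to $1$, and then a small $\rho_0>0$ such that $a\le\kappa\le b$ on $[-\rho_0,0]$.

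*Step 1: overlap with the ground state.* Let $\chi(r)=\|F_r\|/\langle\Omega_b,F_r\rangle$. Since $F\ge0$,
$$\frac{d}{dr}\langle\Omega_b,F\rangle\ge-b^{2/3}E_1\langle\Omega_b,F\rangle. \tag{9}$$
For large $C$, the function $e^{-C|X|^{3/2}}$ is a subsolution of the ground-state equation outside a ball. The maximum principle gives $\Omega_b\ge ce^{-C|X|^{3/2}}$.

Choose $L$ with $\eta(L)\le\frac12$. In the new units this radius is $Y=O(\epsilon^{-1/2})$. Put $r_0=1-\rho_0/\epsilon$ and $I=\int_{|X|\le Y}F_{r_0-1}$. By (5) and the heat kernel bound, $\|F_{r_0}\|\le CI$. By (9), $\langle\Omega_b,F_{r_0}\rangle\ge ce^{-CY^{3/2}}I$. Hence $\log\chi(r_0)=O(\epsilon^{-3/4})$.

Next we have
$$\tfrac12\tfrac{d}{dr}\|F\|^2\le-a^{2/3}E_2\|F\|^2+(E_2-E_1)\langle\Omega_a,F\rangle^2,$$
$$\langle\Omega_a,F\rangle^2\le2\langle\Omega_b,F\rangle^2+2\|\Omega_a-\Omega_b\|^2\|F\|^2.$$
Together with (9), for $a$ and $b$ close to $1$, these give $(\chi^2)'\le-c\chi^2+C$. The available time has order $\epsilon^{-1}\gg\epsilon^{-3/4}$. So $\chi(-\bar r)=O(1)$, where $\bar r=\epsilon^{-1/4}$.

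*Step 2: loss of memory.* Let $\varsigma_1\ge\varsigma_2$ be the top singular values of $P=P_{-\bar r,0}$. Inequality (9) gives $\varsigma_1\ge e^{-b^{2/3}E_1\bar r}$. The energy estimate on the second exterior power gives $\varsigma_1\varsigma_2\le e^{-a^{2/3}(E_1+E_2)\bar r}$. We may assume $a^{2/3}(E_1+E_2)>2b^{2/3}E_1$. Therefore, whenever
$$\|P\Xi\|\ge c\,e^{-b^{2/3}E_1\bar r}\|\Xi\|, \tag{10}$$
the vector $P\Xi$ makes an angle $O(e^{-c'\bar r})$ with the top left singular line of $P$. By Step 1 and (9), $\Xi=F_{-\bar r}$ satisfies (10).

*Step 3: comparison with the series.* Use (2) to re-expand the formal solutions in the variables $(z,r)$. The difference $s-r$ involves monomials $\epsilon^ir^{i+1}$, and $y/z-1$ involves $\epsilon^ir^i$. The logarithm of the prefactor involves $\epsilon^ir^i$ and $\epsilon^ir^{i-1}z^2$. In each case $i\ge1$. So the coefficient of $\epsilon^i$ is $e^{-\omega_jr}$ times a polynomial in $r$ of degree at most $2i$, whose coefficients decay rapidly in $z$ and vanish at $z=0$.

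Truncate these series below order $M'=2M+1$, and let $\Xi_r$ be their lifted Slater determinant. On $[-\bar r,0]$ we have $\epsilon r^2\le\epsilon^{1/2}$. Thus $\|\Xi_r\|\asymp e^{-E_1r}$, and $\Xi_r$ solves the equation with an $L^2$ error $O(e^{-E_1r}\epsilon^{M'/2})$. Also $\|P_{r,0}\|\le Ce^{E_1r}$. Duhamel's formula gives $P\Xi_{-\bar r}=\Xi_0+O(\epsilon^M)$. So $\Xi_{-\bar r}$ satisfies (10) too, and $F_0$ is proportional to $\Xi_0+O(\epsilon^M)$.

At $r=0$ we have $s=0$ and $y=z$. The Gaussian prefactors in (2) for the past and the future are inverse to each other as formal series, so they cancel in the product. The Cauchy–Schwarz inequality completes the proof. ∎

Since $v_{j,1}=0$, the case $M=2$ gives the Airy determinant of [6] with error $O(W^{-4/3})$.

For $n<\infty$, equation (8) shows that the odd coefficients vanish below order $n+2$. Let $e_j=\frac12(v_j^-+v_j^+)$, so that $e_j=\phi_j+O(\epsilon^2)$. For large $M$,
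$$v_j^\mp=e_j\pm\gamma\,w_j+O(\epsilon^{n+4}),\qquad\gamma=n!\,\sigma_n\epsilon^{n+2},\qquad w_j=G_j^{n+1}(y^2\phi_j). \tag{11}$$

## IV. Determinantal structure and distance to fermions

### A. A three-point test

A normalized density proportional to $\det u_i^-(y_j)\det u_i^+(y_j)$, even a signed one, has correlation functions $\rho_k=\det[K(y_i,y_j)]_{i,j\le k}$ [16]. Here $K(y,y')=\sum_iu_i^-(y)u_i^+(y')$, for biorthogonal bases of the two spans $U^-$ and $U^+$. Write $K_{ij}=K(y_i,y_j)$ and
$$\mathrm{Cyc}[K]=K_{12}K_{23}K_{31}-K_{21}K_{32}K_{13}.$$
The connected correlations, which are polynomials in the values of $\rho_1,\rho_2,\rho_3$, are
$$c_{ij}=-K_{ij}K_{ji},\qquad c_{123}=K_{12}K_{23}K_{31}+K_{21}K_{32}K_{13}.$$
Cayley's hyperdeterminant is
$$\mathcal D=c_{123}^2+4c_{12}c_{23}c_{13}=\mathrm{Cyc}[K]^2. \tag{12}$$
It depends only on the law. It is nonnegative for a real kernel. It is nonpositive for a Hermitian kernel, because $\mathrm{Cyc}[K]$ is then imaginary.

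**Lemma 6.** *Let $J$ be a bounded interval and $K$ a real kernel with $|K|\le A$ on $J^2$. Let $R$ be a law of $N$ points with $\|\rho_k-\det K\|_{L^1(J^k)}\le\eta$ for $k=1,2,3$. Then every free-fermion law $\nu$ satisfies*
$$\int_{J^3}\mathrm{Cyc}[K]^2\le C(N,J,A)\,\big(\eta+d_{\rm TV}(R,\nu)\big).$$

*Proof.* We may assume that $\delta=d_{\rm TV}(R,\nu)\le\frac12$. Under $\nu$, the number $\mathcal N$ of points in $J$ is distributed as a sum of independent Bernoulli variables [17]. Since $\nu(\mathcal N>N)\le\delta$, independence gives $\nu(\mathcal N\ge i(N+1))\le\delta^i$. Hence $\mathbb E_\nu[\mathcal N^3;\mathcal N>N]\le C\delta$. Testing against functions bounded by $1$, we get for $k\le3$
$$\|\rho_k-\rho_k^\nu\|_{L^1(J^k)}\le2N^k\delta+\mathbb E_\nu[\mathcal N^k;\mathcal N>N]\le C\delta.$$

Now regard $\mathcal D$ as a polynomial in the vector $\boldsymbol\rho\in\mathbb R^7$ of correlations at three points. If $\boldsymbol\rho$ lies in a fixed bounded set and $\mathcal D(\boldsymbol\rho')\le0$, then $\mathcal D(\boldsymbol\rho)\le C|\boldsymbol\rho-\boldsymbol\rho'|$. This follows from a Lipschitz bound when $|\boldsymbol\rho-\boldsymbol\rho'|\le1$, and from boundedness otherwise. Apply it to the minors of $K$ and the correlations of $\nu$, and integrate. ∎

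We also record what vanishing means. This is a familiar argument from the theory of equivalent kernels [8].

**Lemma 7.** *Let $K=\sum_iu_i^-\otimes u_i^+$ satisfy $\mathrm{Cyc}[K]\equiv0$. Suppose that each family $u^\pm$ is linearly independent on an interval $J$, and that $K(\cdot,y_0)$ and $K(y_0,\cdot)$ have no zero in $J$. Then $U^+=fU^-$ on $J$, where $f=K(y_0,\cdot)/K(\cdot,y_0)$.*

*Proof.* Vanishing at $(y,y',y_0)$ says that $f(y)K(y,y')=f(y')K(y',y)$. As $y'$ ranges over $J$, the left side spans $fU^-$ and the right side spans $U^+$. ∎

### B. The lower bound

We prove the lower bound in Theorem 1(b). Take $M>2n+4$. Let $K^0$ and $K^e=K^0+O(\epsilon^2)$ be the kernels of the orthogonal projections onto the spans of the $\phi_j$ and of the $e_j$, $j\le N$. By (11), the kernel of $\widetilde R$ is, uniformly,
$$\widetilde K=K^e+\gamma Z+O(\epsilon^{n+4}),\qquad Z=\sum_{j\le N}(\hat w_j\otimes\phi_j-\phi_j\otimes\hat w_j), \tag{13}$$
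where $\hat w_j=(1-K^0)w_j$. Fix a short compact interval $J$ with $K^0>0$ on $J^2$, and put $\zeta=Z/K^0$. Since $K^e$ is symmetric and $Z$ is antisymmetric,
$$\mathrm{Cyc}[\widetilde K]=2\gamma\,K^0_{12}K^0_{23}K^0_{31}\,(\zeta_{12}+\zeta_{23}+\zeta_{31})+O(\epsilon^{n+4}).$$
The coefficient of $\gamma$ depends only on $N$ and $n$. If it is not identically zero on $J^3$, then Lemma 6 and Proposition 5 give $\delta_{\rm free}\ge c\gamma^2$, as required.

Suppose it is zero. Then $\zeta(y,y')=f(y)-f(y')$, with $f=\zeta(\cdot,y_0)$ for any fixed $y_0\in J$. The functions $b_j=\hat w_j-f\phi_j$ therefore satisfy $\sum_jb_j\otimes\phi_j=\sum_j\phi_j\otimes b_j$ on $J^2$. By linear independence of the $\phi_j$, there are constants $A_{jl}$ with
$$w_j=f\phi_j+\sum_{l\le N}A_{jl}\phi_l\quad\text{on }J.$$
Eliminating $f$ between $j=1$ and $j=N$ gives
$$\frac{w_1}{\phi_1}-\frac{w_N}{\phi_N}=\sum_{l\le N}A_{1l}\frac{\phi_l}{\phi_1}-\sum_{l\le N}A_{Nl}\frac{\phi_l}{\phi_N}. \tag{14}$$
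By analyticity, this holds for all large $y$.

As $y\to\infty$, $|\phi_{l+1}/\phi_l|\asymp e^{(\omega_{l+1}-\omega_l)\sqrt y}$. So the right side of (14) is either bounded or grows faster than every power of $y$.

For the left side, (7) gives $y^2\phi_j=(\partial^4+2\omega_j\partial^2-2\partial+\omega_j^2)\phi_j$. With the even integer $p=n+5$, it follows that
$$w_j=\Big[\frac{24}{p!}\partial^p+\frac{4\omega_j}{(p-2)!}\partial^{p-2}+\text{terms of degree at most }p-3\Big]\phi_j.$$
The Airy asymptotics give $\partial^m\phi_j/\phi_j=(-1)^m(y-\omega_j)^{m/2}(1+O(y^{-3/2}))$. Hence
$$\frac{w_j}{\phi_j}=\frac{24}{p!}\,y^{p/2}+\frac{4(p-4)}{(p-1)!}\,\omega_j\,y^{p/2-1}+O\big(y^{(p-3)/2}\big).$$
Since $p\ge6$ and $\omega_1\ne\omega_N$, the left side of (14) grows exactly like $y^{p/2-1}$. This is a contradiction. ∎

### C. The upper bounds

By multilinearity and (11), $\det v^-\det v^+=(\det e)^2+O(\gamma^2)$ in $L^1$. For small $\epsilon$ the constant depends only on $N$ and $n$. The normalized $(\det e)^2$ is a free-fermion law, which proves the upper bound in Theorem 1(b). If $n=\infty$, then $v^+=v^-$ for every $M$, which proves the first part of (c). In all cases, $R_W$ is within $O(\epsilon^6)$ of the normalized $(\det e)^2$.

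To obtain a trap we must reproduce $e_j$ through order $\epsilon^4$. If $\sigma\equiv\sigma_0$, uniqueness in (8) shows that the series at $s=0$ is the Rayleigh–Schrödinger series of $H+\epsilon^2\sigma_0y^2$. In general, the only further even term below order $\epsilon^6$ is
$$-2\epsilon^4\sigma_2\,G_j^3(y^2\phi_j). \tag{15}$$
A static perturbation can imitate this term. Set
$$B=\tfrac1{10}y^3-\tfrac1{15}\,\partial\,y^2\partial.$$
Using $\phi_j''=(y-\omega_j)\phi_j$, we find
$$\begin{aligned}30\,B\phi_j&=(y^3+2\omega_jy^2)\phi_j-4y\phi_j',\\ 30\,(H-\omega_j)B\phi_j&=(6y-12\omega_j)\phi_j-(6y^2+8\omega_jy)\phi_j',\\ 30\,(H-\omega_j)^2B\phi_j&=(30y^2-16\omega_j^2)\phi_j.\end{aligned} \tag{16}$$
The first two functions vanish at $0$. So for every $j$, $G_j^2(y^2\phi_j)=B\phi_j$ up to a multiple of $\phi_j$. Thus (15) is the first-order response to the perturbation $2\epsilon^4\sigma_2B$. Each $e_j$ is therefore an approximate eigenfunction of
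$$H_{\rm eff}=-\partial\big(1+\tfrac2{15}\epsilon^4\sigma_2y^2\big)\partial+y+\epsilon^2\sigma_0y^2+\tfrac15\epsilon^4\sigma_2y^3,$$
with error $O(\epsilon^6)$ and eigenvalue $\omega_j+O(\epsilon^2)$.

Restrict $H_{\rm eff}$ to $(0,\epsilon^{-1/2})$ with hard walls. Its quadratic form is $1+o(1)$ times that of $H$, so for each fixed $j$ its $j$th eigenvalue tends to $\omega_j$. Cutting off $e_j$ near the right end costs less than any power of $\epsilon$. By the spectral theorem, the first $N$ eigenfunctions are within $O(\epsilon^6)$ of the $e_j/\|e_j\|$. When $\sigma_i=0$ for all $i\ge1$, the same argument applies to $H+\epsilon^2\sigma_0y^2$ at every order, and completes (c).

In general $H_{\rm eff}$ has a position-dependent mass. The next lemma trades this for a rapidly oscillating potential, and completes (a).

**Lemma 8.** *Let $a>0$ and $c$ be smooth on $[0,\Lambda]$, with $\Lambda<\infty$. There are smooth potentials $V_m$ such that, for each $j$, the $j$th normalized Dirichlet eigenfunction of $-\partial^2+V_m$ converges in $L^2$ to that of $-\partial a\partial+c$.*

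*Proof.* Multiplying the second operator by a constant, we may assume $a<1$. Divide the interval into $m$ equal cells. On each cell, define $\alpha_m>0$ by letting $\alpha_m^{-2}$ be $1$ plus a smooth nonnegative bump supported on a fraction $1/m$ of the cell. Choose the bump so that $\alpha_m^{-2}$ and $1/a$ have the same integral over the cell. Then $\alpha_m\le1$, $\alpha_m\to1$ in measure, and the primitives of $\alpha_m^{-2}$ converge uniformly to that of $1/a$.

Put $V_m=c+\alpha_m''/\alpha_m$. With $\psi=\alpha_m\varphi$, the eigenvalue equation becomes
$$\varphi'=\alpha_m^{-2}\xi,\qquad \xi'=\alpha_m^2(c-E)\varphi,\qquad(\varphi,\xi)(0)=(0,1).$$
By Gronwall's inequality, the solutions are bounded for bounded complex $E$. They are equicontinuous because the primitives converge uniformly. Every subsequential limit solves $\varphi'=\xi/a$, $\xi'=(c-E)\varphi$. So the solutions converge uniformly in $y$ and locally uniformly in $E$.

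The eigenvalues are the zeros of $E\mapsto\varphi(\Lambda)$. They are real, simple and at least $\min c$. By Hurwitz's theorem the $j$th eigenvalue converges. The corresponding $\alpha_m\varphi$ then converges in $L^2$. ∎

### D. Positive correlations and jumps of curvature

*Proof of Proposition 3(a).* Here $n=1$, so $w_j=B\phi_j$ up to a multiple of $\phi_j$. Since $B$ is symmetric, $Z=\sum_j(B\phi_j\otimes\phi_j-\phi_j\otimes B\phi_j)$.

Let $y_0>0$ be a zero of $\phi_N$. As $y'\to\infty$, $K^0(\cdot,y')/\phi_N(y')$ tends to $\phi_N$ in $C^1$, faster than any power of $y'$. So it has a simple zero $y_1$ that approaches $y_0$ equally fast. The ratios $B\phi_j(y')/\phi_j(y')$ grow only polynomially. By (16),
$$Z(y_1,y')/\phi_N(y')\longrightarrow B\phi_N(y_0)=-\tfrac2{15}\,y_0\,\phi_N'(y_0)\ne0.$$

Fix a large $y'$. Then $K^e(\cdot,y')$ has a zero $y_\epsilon\to y_1$. Take a square centered at $(y_\epsilon,y')$ whose side is a small constant times $|\gamma|$. On this square, (13) gives
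$$c_{12}=\gamma^2Z^2-(K^e)^2+o(\gamma^2)\ge c\gamma^2.$$
The covariance for the two sides of the square is therefore at least $c'\gamma^4-O(\epsilon^M)$. Take $M>12$. ∎

*Proof of Proposition 3(b).* Apply the proof of Proposition 5 to each side separately. In rescaled variables, $R_W$ converges in total variation to a law proportional to $\det\phi_i(y_j)\det\phi_i(\varkappa y_j)$, with $\varkappa\ne1$. For $N=1$ this product form was noted in [1].

Let $K$ be the kernel of the limit. Suppose $\mathrm{Cyc}[K]\equiv0$, and apply Lemma 7 near a point where $K(y_0,y_0)>0$. It shows that the quotients of two elements of $U^-$ and the quotients of two elements of $U^+$ form the same set of meromorphic functions. But their fastest growth rates are $e^{(\omega_N-\omega_1)\sqrt y}$ and $e^{(\omega_N-\omega_1)\sqrt{\varkappa y}}$, which differ. So $\mathrm{Cyc}[K]\not\equiv0$, and Lemma 6 gives the claim. ∎

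## V. Finite-$W$ behavior

We prove Theorem 2 by comparing Taylor series at the wall. Throughout this section $N\ge7$.

### A. Taylor series at the wall

Use (2) with $\ell$ equal to the tangent line of $\lambda$ at $\tau_*$. Then (3) becomes
$$\partial_sv=\partial^2v-k(s)\,y\,v,\qquad k(0)=1,\quad k'(0)=0, \tag{17}$$
and the future obeys the same equation with $\check k(s)=k(-s)$. The Gaussian prefactors again cancel in $R_W$. Let $U^-$ and $U^+$ be the spans of the transformed orbitals at $s=0$.

The function $\beta=\lambda/\ell=k^{-1/3}$ satisfies $\beta^3\partial_s^2\beta=-4\epsilon^2\sigma(\theta)$, with $\partial_s\theta=\epsilon\beta^{-2}$. So $k^{(i+2)}(0)$ is a nonzero multiple of $\sigma_i$ plus a polynomial in $\sigma_0,\dots,\sigma_{i-1}$. Consequently,
$$\text{two functions }\sigma\text{ agree through order }i\iff\text{their }k\text{'s agree through order }i+2. \tag{18}$$

For a formal power series solution of (17) vanishing at $y=0$, write $v_m(s)=\partial^mv(0,s)$. Then $v_0=0$ and $v_{m+2}=\partial_sv_m+mkv_{m-1}$. The series $v_1(s)$ is free, so the odd coefficients at $s=0$ are arbitrary. The even ones are
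$$v_{2m}=\sum_{i=1}^{m-1}\partial_s^{\,m-1-i}\big(2i\,k\,v_{2i-1}\big).$$
Eliminate time derivatives using $\partial_sv_l=v_{l+2}-lkv_{l-1}$, and eliminate lower even coefficients by induction. If $v_l$ has weight $l$ and $k^{(j)}$ has weight $2j+3$, every resulting term has weight $2m$. The coefficient of $k^{(j)}v_{2m-2j-3}$ is $\sum_i2i\binom{m-1-i}{j}=2\binom m{j+2}$.

Say that an operator has *degree* $i$ if it raises the degree of monomials in $y$ by $i$. We have shown that the possible Taylor series at $s=0$ form a graph $\{o+\Gamma_ko:\ o\text{ odd}\}$, where $\Gamma_k$ maps odd series to even series. Its components have degrees $2j+3$, $j\ge0$. The component of degree $2j+3$ is $k^{(j)}(0)S_j$ plus terms involving only lower derivatives of $k$, where
$$(S_jo)_{2m}=2\binom m{j+2}\,o_{2m-2j-3}.$$
The lowest component is $S_0$. Pascal's rule gives $[\partial^2,S_{j+1}]=S_j$.

Nonzero elements of the graph vanish to odd order. By (6), the Slater determinant of $U^-$ vanishes at the origin to the same order as $h$, namely $N^2=1+3+\dots+(2N-1)$. So a basis of $U^-$ in echelon form has vanishing orders exactly $1,3,\dots,2N-1$. Hence **modulo $y^{2N+1}$, the space $U^-$ is the whole graph of $\Gamma_k$**. Likewise, $U^+$ is the whole graph of $\Gamma_{\check k}$.

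**Lemma 9.** *Let $j\ge1$, and suppose that*
$$a\,y^{2j+3}+b\,[y^{2j},S_0]+c\,S_j=0$$
*on odd series, modulo $y^{2j+9}$. If $j=1$, assume also that $c=0$. Then $a=b=c=0$.*

*Proof.* Write $(x)_i=x(x-1)\cdots(x-i+1)$. In the $2m$th derivative at $0$, the three operators multiply $o_{2m-2j-3}$ by
$$(2m)_{2j+3},\qquad\frac{j\,(2m)_{2j+3}}{2(2m-1)(2m-2j-1)},\qquad2\binom m{j+2}.$$
Divide by the middle number and put $t=(2m-j-1)^2$. Up to positive factors independent of $m$, we obtain
$$t-j^2,\qquad1,\qquad\prod_{i=1}^{j-1}\big(t-(j-2i)^2\big)^{-1/2}.$$
The relation holds at the three values $m=j+2,j+3,j+4$. For $j\ge2$ the last function is strictly convex on $t>j^2$, so it cannot agree with an affine function at three points. Hence $c=0$, and then $a=b=0$. ∎

### B. Hermitian kernels

We prove Theorem 2(a). Suppose that $R_W$ is a free-fermion law. Its own kernel $K$ is real and continuous, so (12) forces $\mathrm{Cyc}[K]\equiv0$.

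The functions $\partial_1K(0,\cdot)\in U^+$ and $\partial_2K(\cdot,0)\in U^-$ are nonzero and vanish to finite order at $0$. Choose a small $y_0>0$ at which neither vanishes. Then $K(\cdot,y_0)$ and $K(y_0,\cdot)$ have simple zeros at $0$. Lemma 7 gives $U^+=fU^-$ near $0$, with $f$ smooth and nonzero up to $0$.

Normalize the Taylor series of $f$ as $1+\sum_{i\ge1}f_iy^i$, with odd and even parts $f_{\rm o}$ and $f_{\rm e}$. Multiplication by $f$ maps one graph to the other, so on odd series
$$f_{\rm o}+f_{\rm e}\Gamma_k-\Gamma_{\check k}f_{\rm e}-\Gamma_{\check k}f_{\rm o}\Gamma_k=0\pmod{y^{2N+1}}.$$
The components of degrees $1$ and $3$ give $f_1=f_3=0$.

Let $1\le j\le N-4$. Assume that $f_i=0$ for odd $i\le2j+1$ and for even $2\le i\le2j-2$, and that $k$ and $\check k$ agree through order $j-1$. The component of degree $2j+3$ is then
$$f_{2j+3}\,y^{2j+3}+f_{2j}\,[y^{2j},S_0]+(k-\check k)^{(j)}(0)\,S_j=0.$$
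For $j=1$ the last coefficient is zero, since $k'(0)=0$. By Lemma 9 all three coefficients vanish, and the induction continues.

Thus $k$ and $\check k$ agree through order $N-4$. By (18), $\sigma(\theta)$ and $\sigma(-\theta)$ agree through order $N-6$. So $n>N-6$, which proves (a). We have also obtained
$$f_{\rm e}=1+O(y^{2N-6}),\qquad f_{\rm o}=O(y^{2N-3}). \tag{19}$$

### C. Trapping potentials

We prove Theorem 2(b). Suppose that $R_W$ is the trap law of $-\partial^2+V$ in the variable $y$, and let $\Phi$ be the span of the $N$ eigenfunctions. Section V B applies. Comparing densities near the origin, where the Slater determinant of $U^-$ has no zero in $\mathcal C$, gives $\Phi=\sqrt f\,U^-$ near $0$.

So the elements of $\Phi$ are smooth up to $0$. Modulo $y^{2N+1}$ they form the graph of an operator $\Gamma$. By (19), $\Gamma$ agrees with $\Gamma_k$ in all degrees up to $2N-5$.

Take $\psi\in\Phi$ with $\psi'(0)\ne0$. We have $\psi''(0)=0$ and $V\psi-\psi''\in\Phi$, so $V$ is smooth up to $0$. Subtracting a constant, we may assume $V(0)=0$. Invariance of $\Phi$ under $-\partial^2+V$ gives, on odd series,
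$$V_{\rm o}+[V_{\rm e}-\partial^2,\Gamma]-\Gamma V_{\rm o}\Gamma=0\pmod{y^{2N-1}}. \tag{20}$$

Now consider the conic wall with the same $\lambda,\lambda',\lambda''$ at $\tau_*$. It has $\sigma\equiv\sigma_0$. Let $k^0$ be its function in (17), and put $V^0=y+\epsilon^2\sigma_0y^2$. The transformations leading to (4) and to (17) coincide at $s=0$. So the graph of $\Gamma_{k^0}$ also consists of the initial values of formal Dirichlet solutions of $\partial_sv=(\partial^2-V^0)v$. This equation is autonomous, so that graph is invariant under $\partial^2-V^0$. Therefore (20) also holds for the pair $(V^0,\Gamma_{k^0})$.

Subtract the two identities, and write $V-V^0=\sum_{i\ge1}d_iy^i$. By (18), $k$ and $k^0$ agree through order $2$. The components of degrees $1$ and $3$ give $d_1=d_3=0$.

Let $1\le j\le N-5$. Assume that $d_i=0$ for odd $i\le2j+1$ and for even $i\le2j-2$, and that $k$ and $k^0$ agree through order $j$. Then $\Gamma-\Gamma_{k^0}$ begins with $(k-k^0)^{(j+1)}(0)S_{j+1}$. Using $[\partial^2,S_{j+1}]=S_j$, the component of degree $2j+3$ is
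$$d_{2j+3}\,y^{2j+3}+d_{2j}\,[y^{2j},S_0]-(k-k^0)^{(j+1)}(0)\,S_j=0.$$
For $j=1$ the last coefficient is zero, so Lemma 9 again continues the induction.

Hence $k$ and $k^0$ agree through order $N-4$, and (18) gives $\sigma_1=\dots=\sigma_{N-6}=0$. If this holds for infinitely many $N$ and $g$ is analytic, then $\sigma$ is constant and the wall is a conic arc. ∎

## VI. Conclusion

We have determined how far the fermionic description of [6] can be improved, at fixed $N\ge2$, for a concave wall that is smooth with $g''<0$ near the observation time. Where Monge's invariant is nonzero, the optimal error has order $W^{-4}$. A trapped ground state achieves this order, and arbitrary Hermitian kernels do no better. At finite $W$, an exact ground-state formula for $N\ge7$ particles forces the wall to follow a conic to an order that grows with $N$.

Several questions remain open. We have not decided whether the threshold of seven particles in Theorem 2 can be lowered. When $\sigma_1=0$, Theorem 1 gives only an upper bound on $\delta_{\rm trap}$ beyond what follows from $\delta_{\rm free}$. We have also not tracked how its constants depend on $N$.
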